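# Sharp null asymptotics for nonparametric homogeneity tests and multiple change-point estimation in large symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank statistic introduced by Brault, Ouadah, Sansonnet and Lévy-Leduc for finding block boundaries in an $n\times n$ symmetric random matrix. They proved that its normalized version $T_n$ is bounded in probability under the null hypothesis, for a fixed number $L$ of given, well-separated boundaries. We first obtain the exact variance and a Berry–Esseen bound of optimal order, with no condition on the blocks. We then turn to our main result, on the maximum of $T_n$ over all segmentations, which is the quantity computed in practice. Whenever $2\le L=o(n)$, this maximum is equivalent to $\frac23\gamma_L\sqrt{\log(n/L)}$, where $\gamma_1=0$ and $\gamma_L^2=1+\max_{a+b=L}(\gamma_a+\gamma_b)^2$. Finally, we deduce that $\frac{2}{3\sqrt3}\sqrt{\log n}$ is the critical penalty per change-point for avoiding spurious boundaries.

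**Keywords.** Rank tests, multiple change-points, minimal penalty, Hi-C data.

## 1. Introduction

A Hi-C experiment measures contacts between pairs of positions along a chromosome. Its output is a large symmetric matrix, in which interacting regions appear as blocks. To locate these blocks without a parametric model, Brault et al. (2016) rank the entries within each row, add up the Kruskal–Wallis statistics of the rows, and maximize the sum over the boundaries. This extends a method of Lung-Yut-Fong et al. (2015) for vectors of fixed dimension.

Theorems 1 and 2 of Brault et al. (2016) state that the centered statistic is $O_P(\sqrt n)$ under the null hypothesis. The boundaries must be given in advance, their number must be fixed, and the block lengths must be proportional to $n$. The journal version (Brault et al., 2018) adds the consistency of the location estimators. A tightness result for given boundaries provides no critical value, and it does not apply to boundaries selected from the data.

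Sharper results exist for related statistics. For a single change in high-dimensional data, Chan et al. (2013) prove Darling–Erdős theorems for sums of squared CUSUM statistics, and Zhao and Feng (2026) find the null limit of a trimmed scan of coordinatewise rank statistics. For several changes in a high-dimensional mean, Pilliat et al. (2023) obtain optimal detection rates up to constants. Liao and Cape (2025) prove a central limit theorem for the leading eigenvalue of a symmetric matrix whose entries are ranked jointly. We know of no work giving the exact growth of the maximum over all segmentations with several change-points, either for the present statistic or for its high-dimensional Gaussian counterpart.

In this paper we determine this growth for every $L=o(n)$. The constant comes from an optimization over binary trees, because the maximum is approached by segmentations whose block lengths lie on several different scales. The mechanism is related to the generalized random energy model of Derrida (1985). For given boundaries, we also replace tightness by a normal approximation that holds for all segmentations.

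Section 2 states the results and Section 3 gives some numerical values. After the conclusion in Section 4, the theorems are proved in Section 5, using lemmas collected in Section 6.

## 2. Homogeneity tests and multiple change-point estimation

### 2.1. Homogeneity test with given boundaries

#### 2.1.1. Statistical framework

Throughout, $n\ge4$ and $\mathbf X=(X_{i,j})$ is an $n\times n$ symmetric matrix whose entries on and below the diagonal are independent. The null hypothesis $(H_0)$ is that these entries have the same continuous distribution function.

Integers $0=n_0<n_1<\dots<n_L<n_{L+1}=n$ define a segmentation into blocks $I_\ell=(n_\ell,n_{\ell+1}]$, $0\le\ell\le L$. Let $R^{(i)}_j=\sum_{k=1}^n\mathbf 1_{\{X_{i,k}\le X_{i,j}\}}$, and let $\overline R^{(i)}_\ell$ be its average over $j\in I_\ell$. The statistic of Brault et al. (2016) and its normalized version are
$$
S_n=\frac4{n^2}\sum_{\ell=0}^L|I_\ell|\sum_{i=1}^n\Big(\overline R^{(i)}_\ell-\frac{n+1}2\Big)^2,\qquad
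T_n(n_1,\dots,n_L)=\frac{S_n-L(n+1)/3}{\sqrt n}.
$$
Under $(H_0)$, $T_n$ is centered. We write $\Phi$ for the standard normal distribution function, and $c,C$ for positive absolute constants that may change from line to line. We also set
$$
\alpha_n=\frac{2(n-1)(5n+6)}{5(n+1)},\qquad \beta_n=\frac{6n}5+\frac{4n^2}{5(n+1)^2}.
$$

#### 2.1.2. Theoretical results

**Theorem 1.** *Consider any segmentation. Let $\sigma^2=\operatorname{Var}S_n$ and, if $\sigma>0$, let $Y=(S_n-\mathbb ES_n)/\sigma$ and $D_n=\sup_x|\mathbb P(Y\le x)-\Phi(x)|$.*

*(i) Whatever the distributions of the entries, if $\sigma>0$ then $D_n\le C/\sigma$, and*
$$
\Big|\frac{\mathbb P(Y\ge x)}{1-\Phi(x)}-1\Big|\le\frac{C(1+x^3)}{\sigma}\qquad\text{for }0\le x\le\sigma^{1/3}.
$$

*(ii) Under $(H_0)$,*
$$
\sigma^2=\frac{(n+1)^2}{9n^2}\Big\{\alpha_n\frac{L(n-1-L)}{n-1}-\beta_n\Big(\sum_{\ell=0}^L\frac1{|I_\ell|}-\frac{(L+1)^2}n\Big)\Big\}\ \ge\ \frac{L(n-1-L)}{15}.
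$$

*(iii) Under $(H_0)$, suppose that $L\ge1$ and that all blocks have the same length, at least $3$. Then $D_n\ge c/\sigma$ for $n\ge C$.*

Section 5.1 contains the proof.

*Remark 1.* Under $(H_0)$, $Y$ is therefore asymptotically normal for every sequence of segmentations with $1\le L\le n-2$. For $L=n-1$ the statistic is constant. If the length of the shortest block tends to infinity, then
$$
T_n/\sqrt L\ \xrightarrow{d}\ \mathcal N(0,2/9). \tag{1}
$$
This contains Theorems 1 and 2 of Brault et al. (2016). Part (i) also covers ties and alternatives.

### 2.2. Homogeneity test with unknown boundaries

#### 2.2.1. Statistical framework

The change-point estimator of Brault et al. (2016) is a segmentation achieving
$$
T^*_{n,L}=\max_{0<n_1<\dots<n_L<n}T_n(n_1,\dots,n_L).
$$
No minimal block length is imposed. Define
$$
\gamma_1=0,\qquad \gamma_L=\max_{a+b=L,\ a,b\ge1}\sqrt{1+(\gamma_a+\gamma_b)^2}\quad(L\ge2). \tag{2}
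$$
Lemma 4 shows that $\gamma_L\le\sqrt{(L^2-1)/3}$, with equality when $L$ is a power of two, and that $\gamma_L/L\to1/\sqrt3$.

#### 2.2.2. Theoretical results

The following theorem is our main result.

**Theorem 2.** *Under $(H_0)$, the following limits hold in mean, hence in probability, as $n\to\infty$.*

*(i) For every sequence $L=L_n$ with $2\le L_n=o(n)$,*
$$
\frac{T^*_{n,L}}{\gamma_L\sqrt{\log(n/L)}}\longrightarrow\frac23 .
$$

*(ii) For one change-point, $T^*_{n,1}/\sqrt{\log\log n}\to2/3$.*

Section 5.2 contains the proof.

*Remark 2.* A union bound over the segmentations gives $L$ in place of $\gamma_L$, while using the boundaries in pairs to isolate short blocks gives $\lfloor L/2\rfloor$. Neither is correct for $L\ge3$. For example, the value $\gamma_4=\sqrt5$ is approached by a block of length about $n^{4/5}$, which contributes $1/\sqrt5$, flanked by two much shorter blocks, which contribute $2/\sqrt5$ each.

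### 2.3. Selection of the number of change-points

Set $T^*_{n,0}=0$. For $p>0$, let $\widehat L_p$ be any maximizer of $T^*_{n,L}-pL\sqrt{\log n}$ over $0\le L\le n-1$. The next result identifies a minimal penalty, in the spirit of Birgé and Massart (2007).

**Theorem 3.** *Assume $(H_0)$ and let $p_*=2/(3\sqrt3)$. If $p>p_*$, then $\mathbb P(\widehat L_p=0)\to1$. If $p<p_*$, then $\widehat L_p\to\infty$ in probability.*

Section 5.3 contains the proof.

## 3. Numerical values

For $L=1$, the limit (1) has $0.95$ quantile $1.645\sqrt2/3\approx0.775$. The simulated quantiles in Table 1 of Brault et al. (2016) lie between $0.76$ and $0.83$, and between $0.77$ and $0.79$ for $n=1000$. Theorem 1 thus explains their empirical threshold.

Recursion (2) gives the following constants.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_L$ | 1 | 1.414 | 2.236 | 2.613 | 3.387 | 3.785 | 4.583 | 4.951 | 5.711 |

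## 4. Conclusion

For given boundaries, the rank test can be calibrated by a normal law with an explicit variance. For boundaries chosen from the data, we have found the exact first-order size of the statistic under the null hypothesis for every $L=o(n)$, together with the critical penalty. We have not determined the fluctuations of $T^*_{n,L}$ around this first-order term.

## 5. Proofs

Let $\xi_i\in\mathbb R^n$ have coordinates $\xi_{ij}=\sqrt{12/(n(n+1))}\,\big(R^{(i)}_j-\frac{n+1}2\big)$. For a symmetric matrix $A$, let $\|A\|$ be its Frobenius norm and $\|A\|_*=\max_j\sum_k|A_{jk}|$. Put
$$
F(A)=\sum_{i=1}^n\xi_i'A\xi_i,\qquad Z(A)=\frac{F(A)-\mathbb EF(A)}{\sqrt{2n}}.
$$
Both are linear in $A$.

For an integer interval $I$, let $P_I$ have entries $1/|I|$ on $I\times I$ and $0$ elsewhere, and write $Z(I)=Z(P_I)$. Then $S_n=\frac{n+1}{3n}F(\sum_\ell P_{I_\ell})$, so that under $(H_0)$
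$$
T^*_{n,L}=\frac{\sqrt2\,(n+1)}{3n}M_L,\qquad M_L=\max_{n_1<\dots<n_L}\sum_{\ell=0}^LZ(I_\ell). \tag{3}
$$
We have $\|P_I\|=\|P_I\|_*=1$, and matrices supported on disjoint diagonal blocks are orthogonal. Moreover,
$$
\|P_I-P_J\|^2=2(1-|J|/|I|)\qquad\text{if }J\subset I. \tag{4}
$$

### 5.1. Proof of Theorem 1

*(i)* By Lemmas 2(ii) and 3(i), the cumulants of $Y$ satisfy
$$
|\kappa_r(Y)|\le (r-2)!\,\Delta^{2-r}\quad(r\ge3),\qquad \Delta=c\sigma. \tag{5}
$$
For a standardized variable satisfying (5), Theorems 2.4 and 2.1 of Döring et al. (2022) give $D_n\le C/\Delta$ and
$$
\frac{\mathbb P(Y\ge x)}{1-\Phi(x)}=e^{O(x^3/\Delta)}\Big(1+O\Big(\frac{1+x}\Delta\Big)\Big),\qquad 0\le x\le c\Delta,
$$
with absolute constants. This proves (i) when $\sigma$ exceeds an absolute constant. Otherwise $x$ is bounded and (i) is trivial.

*(ii)* Apply Lemma 1 to $A=\sum_\ell P_{I_\ell}$, and let $\rho=L/(n-1)$. The matrix $B$ of that lemma has eigenvalues $1-\rho$, $-\rho$ and $0$, with multiplicities $L$, $n-1-L$ and $1$. Hence $\|B\|^2=L(1-\rho)$. Also $B_{jj}=1/|I_\ell|-(L+1)/n$ for $j\in I_\ell$. This gives the formula.

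The rows of $B$ sum to zero, so the Cauchy–Schwarz inequality gives
$$
n\sum_jB_{jj}^2\le(n-1)\|B\|^2=L(n-1-L).
$$
The lower bound follows from $\alpha_n\ge2(n-1)$ and $\beta_n\le7n/5$.

*(iii)* Now $B$ has zero diagonal and $\rho\le1/3$, so $\operatorname{tr}B^3=L(1-\rho)(1-2\rho)\ge2L/9$. Let $Q_i=\xi_i'B\xi_i$. Expand $\mathbb EQ_i^3$ according to the pattern of equalities among the six indices.

By Möbius inversion, the sum of the products of entries of $B$ over a given pattern is a fixed linear combination of sums in which only equalities are imposed. Such a sum vanishes if it contains a diagonal entry or an index occurring once. The remaining ones are $\operatorname{tr}B^3$ and $\sum_{j,k}B_{jk}^3$, both at most $L$ in absolute value.

The mixed moments of distinct coordinates of $\xi_i$ converge to those of independent, symmetric, standardized uniform variables. Among patterns without a diagonal entry, only the eight triangles have a nonzero limiting moment. Thus $\mathbb EQ_i^3=8\operatorname{tr}B^3+o(L)$, uniformly in $L$.

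By (10), the first-order Hoeffding projections of each $Q_k$ vanish. Rows $i\ne k$ share only one entry, so $\mathbb EQ_i^2Q_k=0$. Let $w_{jk}=\|\mathbb E[Q_i\mid X_{i,j},X_{i,k}]\|_2$, which does not depend on $i$. Orthogonality gives $\sum_{j\ne k}w_{jk}^2\le2\operatorname{Var}Q_i\le4L$. For distinct $i,j,k$, conditioning on the three shared entries and applying the Cauchy–Schwarz inequality gives $|\mathbb EQ_iQ_jQ_k|\le w_{jk}w_{ik}w_{ij}$. These terms sum to at most $(4L)^{3/2}=o(nL)$.

For large $n$ we obtain $\kappa_3(F(A))\ge nL\ge\frac12\operatorname{Var}F(A)$, hence $\kappa_3(Y)\ge c/\sigma$. By (5), uniformly for $1\le t\le2$,
$$
\mathbb E\sin(tY)=-e^{-t^2/2}\kappa_3(Y)t^3/6+O(\sigma^{-2}).
$$
Let $g(x)=\int\varphi(t)\sin(tx)\,dt$, where $\varphi$ is a fixed smooth probability density supported in $[1,2]$. Then $g$ is odd and $g'$ is integrable. Since $\sigma\to\infty$ by (ii), we get $c/\sigma\le|\mathbb Eg(Y)|\le\|g'\|_1D_n$ for large $n$. $\square$

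### 5.2. Proof of Theorem 2

We assume $(H_0)$. Given $\delta\in(0,1/8)$, we round intervals as follows. The *scale* of $I=(a,b]$ is $s=\lfloor\log_2|I|\rfloor$. With $g=\lceil\delta2^s\rceil$, put $I^\circ=(g\lceil a/g\rceil,\,g\lfloor b/g\rfloor]\subset I$. Since $|I\setminus I^\circ|\le2\delta|I|$, (4) gives
$$
\|P_I-P_{I^\circ}\|^2\le4\delta. \tag{6}
$$
Since $g\ge\delta2^s$, we also have the following counting property.

**(R)** Fix a point $t$, a scale $s$ and an integer $k$. The intervals $I$ of scale $s$ whose endpoints are within distance $k|I|$ of $t$ yield at most $(4k/\delta+1)^2$ different intervals $I^\circ$.

#### 5.2.1. Upper bound

**Proposition 1.** *For each $\varepsilon\in(0,1)$ there are $u_\varepsilon,c_\varepsilon>0$ such that, if $L\ge2$ and $u=\log(n/L)\ge u_\varepsilon$,*
$$
\mathbb P\big(M_L>(\gamma_L+\varepsilon L)\sqrt{2u}\big)\le e^{-c_\varepsilon Lu}.
$$

*Proof.* The parameters $\delta$ and $K$ below depend only on $\varepsilon$, as do the implied constants. All estimates hold for large $u$, uniformly in $L$. Note that $Lu/n=ue^{-u}\to0$.

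*Step 1: rounding.* There are at most $(en/L)^L\le e^{2Lu}/2$ segmentations. By (6) and Lemma 3(iv) with $a^2=8\delta L$ and $h=2Lu$, with probability at least $1-e^{-2Lu}$ they all satisfy
$$
\Big|\sum_{\ell=0}^L\big(Z(I_\ell)-Z(I_\ell^\circ)\big)\Big|\le12L\sqrt{\delta u}.
$$

*Step 2: the two outer blocks.* By (R), $I_0^\circ$ and $I_L^\circ$ take $O(\log n)=O(Lu)$ values. By Lemma 3(iii), outside an event of probability $O(Lu)e^{-\delta Lu/3}$, all segmentations satisfy
$$
Z(I_0^\circ)+Z(I_L^\circ)\le2\sqrt{\delta Lu}.
$$

*Step 3: reduction of the inner blocks.* Take a large integer $K$. If $L\le K^2$, set $k=L$ and $q=1$. Otherwise set $k=K+1$ and $q=\lceil(L-1)/K\rceil$. In the second case Lemma 4(i) gives $q\gamma_k\le L(1+1/K)^2/\sqrt3$. Since $\gamma_L/L\to1/\sqrt3$, we can choose $K$ so that in both cases
$$
k\le K^2,\qquad L/K^2\le q\le L,\qquad q\gamma_k\le\gamma_L+\varepsilon L/2. \tag{7}
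$$

Split the indices $1,\dots,L-1$, once and for all, into $q$ runs of at most $k-1$ consecutive indices. For a given segmentation, apply Lemma 4(ii) to the blocks $I_\ell$ of each run, with values $Z(I_\ell^\circ)$. We obtain points $t_1\le\dots\le t_q$, one per run, and a set $\mathcal D\subset\{1,\dots,L-1\}$. For $\ell\in\mathcal D$, the endpoints of $I_\ell$ are within $k|I_\ell|$ of the point of its run. The Cauchy–Schwarz inequality over the runs gives
$$
\sum_{\ell=1}^{L-1}Z(I_\ell^\circ)\le\gamma_k\sqrt q\,\Big(\sum_{\ell\in\mathcal D}Z(I_\ell^\circ)^2\Big)^{1/2}. \tag{8}
$$

*Step 4: counting.* We count all the families $(I_\ell^\circ)_{\ell\in\mathcal D}$ that can arise in this way.

- The points $t_1,\dots,t_q$ can be chosen in at most $\binom{n+q}q\le(2en/q)^q=e^{qu+O(L)}$ ways.
- There are at most $2^L$ sets $\mathcal D$.
- By concavity, the scales of $I_1,\dots,I_L$ sum to at most $L\log_2(n/L)\le2Lu$. They can therefore be chosen in at most $\binom{\lfloor2Lu\rfloor+L}L=e^{O(L\log u)}$ ways.
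- Given these data, (R) leaves $e^{O(L)}$ choices for the family.

There are thus at most $e^{qu+O(L\log u)}$ families, each made of disjoint intervals.

For each family, take a $\delta$-net of the unit sphere of $\mathbb R^{\mathcal D}$ with at most $(3/\delta)^L$ points. Every $y\in\mathbb R^{\mathcal D}$ satisfies $|y|\le(1-\delta)^{-1}\max_w\langle w,y\rangle$, where $w$ runs over the net. The matrix $A=\sum_{\ell\in\mathcal D}w_\ell P_{I_\ell^\circ}$ has $\|A\|=1$ and $\|A\|_*\le1$. Apply Lemma 3(iii) with $x^2=2(1+\delta)qu$. Outside an event of probability
$$
\exp\{qu+O(L\log u)-(1+\delta)(1-o(1))qu\}\le e^{-\delta Lu/(2K^2)},
$$
the last factor in (8) is at most $x/(1-\delta)$ for all families.

Combining the four steps and using (7), we get, with the required probability,
$$
M_L\le\frac{\sqrt{1+\delta}}{1-\delta}\Big(\gamma_L+\frac{\varepsilon L}2\Big)\sqrt{2u}+14L\sqrt{\delta u}.
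$$
Since $\gamma_L\le L$, a sufficiently small $\delta$ gives the result. $\square$

#### 5.2.2. Lower bound

For an interval $W\subset(0,n]$, let $M_K(W)$ be the maximum of $\sum_IZ(I)$ over the partitions of $W$ into $K+1$ intervals.

**Proposition 2.** *Fix $K\ge2$. As $N=|W|\to\infty$, uniformly in $n$ and in the position of $W$,*
$$
\mathbb EM_K(W)\ge(\gamma_K-o(1))\sqrt{2\log N}.
$$

*Proof.* It suffices to argue along an arbitrary sequence with $N\to\infty$.

There is a binary tree with $K$ leaves and positive weights on its internal nodes, such that the weights sum to $\gamma_K$ and their squares sum to at most $1$ along every path from the root. To construct it, take $a,b$ optimal in (2), give the root the weight $1/\gamma_K$, and attach the trees for $a$ and $b$ with their weights multiplied by $(\gamma_a+\gamma_b)/\gamma_K$. Let $z_v$ be the weight of $v$ multiplied by $1-\delta$, and let $b_v=\lfloor N^{z_v^2}\rfloor$.

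To each $\omega\in\prod_v\{1,\dots,b_v\}$ we associate a partition of $W$. Every node receives an interval, called its box, starting with $W$ at the root. At an internal node $v$, we proceed as follows.

1. Cut from its box $b_v$ disjoint consecutive cells of length $m_v=\lfloor|\mathrm{box}|/b_v\rfloor$, and keep cell number $\omega_v$.
2. Give the first $\lfloor\delta m_v\rfloor$ elements of this cell to the left child as its box, and the last $\lfloor\delta m_v\rfloor$ to the right child.
3. Call the remaining middle part $J_v(\omega)$.

The bound on the squared weights along paths shows that each $m_v$ is at least a constant times $N^{1-(1-\delta)^2}$, so $m_v\to\infty$. Also $m_v\le N/b_{\rm root}=o(n)$. The intervals $J_v(\omega)$ therefore satisfy the assumptions of Lemma 5, and
$$
\mathbb E\max_\omega\sum_vZ(J_v(\omega))\ge\big((1-\delta)\gamma_K-o(1)\big)\sqrt{2\log N}. \tag{9}
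$$

Place a boundary just after the first element of the box of each leaf. This gives $K+1$ blocks $I_0,\dots,I_K$. Inner blocks correspond bijectively to internal nodes: the block between two consecutive leaves corresponds to their last common ancestor $v$. This block contains $J_v(\omega)$ and lies in the cell kept at $v$.

Replace each inner block by its $J_v(\omega)$, and the outer blocks by $I_0^\circ$ and $I_K^\circ$. By (4) and (6), this changes $\sum_\ell P_{I_\ell}$ by a matrix of squared norm at most $8\delta K$. There are at most $N^{K-1}$ values of $\omega$. By Lemma 3(iv), the largest resulting change in $\sum_\ell Z(I_\ell)$ has expectation at most $6K\sqrt{\delta\log N}$.

Finally, $I_0^\circ$ and $I_K^\circ$ take $O(\log N)$ values by (R). By Lemma 3(iv) again, $\mathbb E\max_\omega(|Z(I_0^\circ)|+|Z(I_K^\circ)|)=O(\sqrt{\log\log N})$. We subtract these two errors from (9) and let $\delta\to0$. $\square$

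#### 5.2.3. Proof of (i)

We use the identity $\mathbb E|Y_n-1|=2\mathbb E(Y_n-1)_+-\mathbb E(Y_n-1)$. It shows that $Y_n\to1$ in mean as soon as $\mathbb E(Y_n-1)_+\to0$ and $\liminf\mathbb EY_n\ge1$.

Let $u=\log(n/L)\to\infty$ and $Y_n=M_L/(\gamma_L\sqrt{2u})$. We have $\gamma_L\ge L/3$ by Lemma 4(i). Proposition 1 then gives $(Y_n-1)_+\to0$ in probability. Lemma 3(iv), with $a^2=2L$ and $h=2Lu$, shows that $(Y_n)$ is uniformly integrable. Hence $\mathbb E(Y_n-1)_+\to0$.

For the lower bound we may pass to a subsequence on which $L$ is constant or tends to infinity. If $L$ is constant, apply Proposition 2 with $W=(0,n]$.

If $L\to\infty$, fix $K\ge2$ and write $L+1=q(K+1)+r$ with $0\le r\le K$. Cut $(0,n]$ into $r$ singletons and $q$ windows of nearly equal length. For large $n$, each window has length at least $n/L$. We maximize separately in each window. The singletons contribute zero in expectation, so Proposition 2 gives
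$$
\mathbb EM_L\ge q(\gamma_K-o(1))\sqrt{2u}.
$$
Thus $\liminf\mathbb EY_n\ge\sqrt3\,\gamma_K/(K+1)$, which tends to $1$ as $K\to\infty$. Together with (3), this proves (i). $\square$

#### 5.2.4. Proof of (ii)

Let $A_k=P_{(0,k]}+P_{(k,n]}-P_{(0,n]}$, a projection of rank one with $\|A_k\|_*\le2$. Since $Z(P_{(0,n]})=0$, we have $M_1=\max_kZ(A_k)$. Put $Y_n=M_1/\sqrt{2\log\log n}$ and $t_k=\log(k/(n-k))$. For $k\ne l$,
$$
\|A_k-A_l\|^2=2(1-e^{-|t_k-t_l|})\le2|t_k-t_l|,\qquad |t_k-t_l|\ge4/n.
$$
Lemma 3(ii), applied to $\pm\frac{c_0}2(A_k-A_l)/\sqrt{|t_k-t_l|}$, gives $\mathbb E|Z(A_k)-Z(A_l)|^r\le C_r|t_k-t_l|^{r/2}$ for all $r>2$. By Theorem 10.2 of Billingsley (1999), this moment bound implies that the oscillation of $Z(A_k)$ over a $t$-interval of length $\eta$ exceeds $x$ with probability at most $C_r'\eta^{r/2}x^{-r}$.

Cover $[-\log n,\log n]$ by at most $3(\log n)^{1+\delta}$ intervals of length $\eta=(\log n)^{-\delta}$. For large $r$, the largest oscillation tends to $0$ in mean. Choose one $t_k$ in each interval that contains one. By Lemma 3(iii), the maximum of $Z(A_k)$ over these points is at most $\sqrt{2(1+2\delta)\log\log n}$ with probability tending to one. After normalization it is uniformly integrable by Lemma 3(iv). Since $\delta$ is arbitrary, $\mathbb E(Y_n-1)_+\to0$.

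For the lower bound, fix an integer $d\ge2$ and let $k$ run over the $N\asymp\log n$ powers of $d$ in $[n^{1/4},n^{1/2}]$. The intervals $J_k=(k/d,k]$ are disjoint, and for large $n$
$$
\|A_k-P_{J_k}\|^2=2-2(1-1/d)(1-k/n)\le3/d.
$$
Lemma 5, for a single node of weight $1$, and Lemma 3(iv) give
$$
\mathbb EM_1\ge(1-o(1))\sqrt{2\log N}-2\sqrt{3\log(2N)/d}.
$$
Letting $d\to\infty$ yields $\liminf\mathbb EY_n\ge1$, and we conclude as in (i). $\square$

### 5.3. Proof of Theorem 3

Let $p>p_*$, and choose $\varepsilon\in(0,1)$ with $\frac23(1/\sqrt3+\varepsilon)<p$. We bound the probability that $T^*_{n,L}\ge pL\sqrt{\log n}$ for some $L\ge1$. The case $L=1$ is covered by Theorem 2(ii).

For $2\le L\le ne^{-u_\varepsilon}$ and large $n$, (3), Proposition 1 and the bound $\gamma_L\le L/\sqrt3$ give a probability at most $e^{-c_\varepsilon L\log(n/L)}$. Each of these terms tends to $0$ and is at most $e^{-c_\varepsilon u_\varepsilon L}$, so their sum tends to $0$.

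For larger $L$, Lemma 3(iv) with $a^2=2L$ and $h=n$ gives $M_L\le3\sqrt{2Ln}=O(L)$ simultaneously, with probability at least $1-ne^{-n}$. Hence $\mathbb P(\widehat L_p=0)\to1$.

Now let $p<p_*$. For each fixed $L\ge1$, the criterion divided by $\sqrt{\log n}$ converges in probability to $\frac23\gamma_L-pL$. This limit tends to $+\infty$ with $L$. Hence $\mathbb P(\widehat L_p\le L_0)\to0$ for every $L_0$. $\square$

## 6. Technical lemmas

Let $\Pi=\mathrm{Id}-P_{(0,n]}$. For a symmetric matrix $A$, put $B=\Pi A\Pi-\frac{\operatorname{tr}(\Pi A)}{n-1}\Pi$. This is the orthogonal projection of $A$ on the symmetric matrices with zero row sums and zero trace. The first lemma extends the variance formula of Kruskal (1952) and accounts for the dependence between rows.

**Lemma 1.** *Under $(H_0)$, $F(A)-\mathbb EF(A)=\sum_iQ_i$ with $Q_i=\xi_i'B\xi_i$, and*
$$
\operatorname{Var}F(A)=\alpha_n\|B\|^2-\beta_n\sum_jB_{jj}^2\ \le\ 2n\|A\|^2 .
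$$

*Proof.* The first assertion follows from $\Pi\xi_i=\xi_i$, $|\xi_i|^2=n-1$ and $\mathbb E\xi_i\xi_i'=\Pi$.

Let $p_2=n-1$ and $p_4=\sum_j\xi_{ij}^4=\frac{3(n-1)(3n^2-7)}{5n(n+1)}$, and write $(n)_r$ for the falling factorial. The mixed moments of distinct coordinates of $\xi_i$, indexed by their exponents, are
$$
\mu_4=\frac{p_4}n,\quad\mu_{31}=\frac{-p_4}{(n)_2},\quad\mu_{22}=\frac{p_2^2-p_4}{(n)_2},\quad\mu_{211}=\frac{2p_4-p_2^2}{(n)_3},\quad\mu_{1111}=\frac{3p_2^2-6p_4}{(n)_4}.
$$
Put $d=\sum_jB_{jj}^2$. Expanding the square and using the zero row sums and trace of $B$, we find
$$
\begin{aligned}
\mathbb EQ_i^2&=2(\mu_{22}-2\mu_{211}+\mu_{1111})\|B\|^2+(\mu_4-4\mu_{31}-3\mu_{22}+12\mu_{211}-6\mu_{1111})\,d\\
&=\frac{\alpha_n}n\|B\|^2-\frac65d .
\end{aligned}
$$

We may take the entries uniform on $[0,1]$. Given $\xi_{ij}=y$, the other coordinates of $\xi_i$ are uniformly permuted, independently of $X_{i,j}$. For distinct $j,k,l$, the conditional means of $\xi_{ik}$, $\xi_{ik}^2$ and $\xi_{ik}\xi_{il}$ are $\frac{-y}{n-1}$, $1-\frac{y^2}{n-1}$ and $\frac{2y^2-n+1}{(n-1)(n-2)}$. Hence
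$$
\mathbb E[Q_i\mid\xi_{ij}=y]=\frac{n^2B_{jj}}{(n-1)(n-2)}\Big(y^2-\frac{n-1}n\Big).
$$
Given $X_{i,j}=x$, the variable $R^{(i)}_j-1$ is binomial with parameters $n-1$ and $x$. It follows that
$$
\mathbb E[Q_i\mid X_{i,j}=x]=\frac{12n}{n+1}B_{jj}\Big(\big(x-\tfrac12\big)^2-\tfrac1{12}\Big). \tag{10}
$$
Rows $i\ne j$ share only $X_{i,j}$, and $(X_{i,j}-\frac12)^2$ has variance $1/180$. Thus $\mathbb EQ_iQ_j=\frac{4n^2}{5(n+1)^2}B_{ii}B_{jj}$. We conclude using $\sum_{i\ne j}B_{ii}B_{jj}=-d$ and $\alpha_n\le2n$. $\square$

The next lemma combines known techniques: a self-bounding argument for the Efron–Stein variance proxy (see Maurer, 2019), the inductive form of the cluster expansion (Dobrushin, 1996), and the passage from zero-free regions to cumulant bounds (see Döring et al., 2022). Related bounds appear in Féray et al. (2016) and Isaev (2025).

Let $(X_e)$ be a finite family of independent variables. Call a finite sum $F=\sum_\alpha f_\alpha$ *admissible* if each $f_\alpha$ is a real function of $(X_e)_{e\in E_\alpha}$, where $1\le|E_\alpha|\le4$, and if $\sum_{\alpha:e\in E_\alpha}\|f_\alpha\|_\infty\le1$ for every $e$.

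**Lemma 2.** *(i) Let $F_1,\dots,F_N$ be admissible, with variances at most $v$, and let $M=\max_t(F_t-\mathbb EF_t)$. Then*
$$
\log\mathbb Ee^{\lambda(M-\mathbb EM)}\le C\lambda^2(v+\log N),\qquad0\le\lambda\le1/324.
$$

*(ii) If $F$ is admissible, then $|\kappa_r(F)|\le(r-2)!\,C^{r-2}\operatorname{Var}F$ for $r\ge3$.*

*Proof.* (i) For a function $G$ of the family, let $\Delta_eG$ be $G$ minus its value after replacing $X_e$ by an independent copy. Let $\mathbb E'$ integrate over the copies, and put $V_+(G)=\sum_e\mathbb E'(\Delta_eG)_+^2$. Theorem 2 of Boucheron et al. (2003) states that, for $\lambda>0$ and $\mu>\lambda^2$,
$$
\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\frac{\lambda^2}{\mu-\lambda^2}\log\mathbb Ee^{\mu V_+(G)}. \tag{11}
$$

For admissible $F$, let $V=V(F)=\sum_e\mathbb E'(\Delta_eF)^2$. The Hoeffding decomposition of $F$ has order at most $4$, so $\mathbb EV\le8\operatorname{Var}F$.

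The symmetric matrix $b_{ee'}=\sum_{\alpha:e,e'\in E_\alpha}\|f_\alpha\|_\infty$ has row sums, and hence operator norm, at most $4$. Changing $X_{e'}$ changes $\Delta_eF$ by at most $4b_{ee'}$. It therefore decreases $V$ by at most $8\sum_eb_{ee'}\mathbb E'|\Delta_eF|$. Consequently $V_+(V)\le1024V$.

Let $\mu_0=1/3072$. Inequality (11) with $G=V$, $\lambda=\mu_0$ and $\mu=3\mu_0^2$ gives $\log\mathbb Ee^{\mu_0V}-\mu_0\mathbb EV\le\frac12\log\mathbb Ee^{\mu_0V}$. Thus
$$
\log\mathbb Ee^{\mu_0V}\le16\mu_0\operatorname{Var}F.
$$
Since $V_+(M)\le\max_tV(F_t)$, we get $\log\mathbb Ee^{\mu_0V_+(M)}\le\log N+16\mu_0v$. A second use of (11), with $G=M$ and $\mu=\mu_0$, proves (i).

(ii) Let $z$ be complex with $|z|\le1/324$, and put $g_\alpha=e^{zf_\alpha}-1$, so that $|g_\alpha|\le2|z|\|f_\alpha\|_\infty$. For a set $\Lambda$ of indices, let $\Xi(\Lambda)=\mathbb E\prod_{\alpha:E_\alpha\subset\Lambda}(1+g_\alpha)$. We show by induction on $|\Lambda|$ that
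$$
|\Xi(\Lambda)-\Xi(\Lambda\setminus\{e\})|\le\tfrac12|\Xi(\Lambda\setminus\{e\})|\qquad(e\in\Lambda). \tag{12}
$$

Call a nonempty set $\Gamma$ of terms connected if the intersection graph of its sets $E_\alpha$ is connected, and let $E_\Gamma$ be their union. Expanding the product and isolating the component that covers $e$ gives
$$
\Xi(\Lambda)-\Xi(\Lambda\setminus\{e\})=\sum_{\Gamma\text{ connected},\ e\in E_\Gamma\subset\Lambda}\mathbb E\Big[\prod_{\alpha\in\Gamma}g_\alpha\Big]\,\Xi(\Lambda\setminus E_\Gamma).
$$
By induction, $|\Xi(\Lambda\setminus E_\Gamma)|\le16^{|\Gamma|}|\Xi(\Lambda\setminus\{e\})|$.

Let $s_k$ be the maximum over $e$ of $\sum_\Gamma\prod_{\alpha\in\Gamma}(32|z|\|f_\alpha\|_\infty)$, the sum being over connected $\Gamma$ with $e\in E_\Gamma$ and $|\Gamma|\le k$. Removing from $\Gamma$ a term $\alpha$ with $e\in E_\alpha$ leaves at most four components, which cover distinct elements of $E_\alpha$. Therefore $s_k\le32|z|(1+s_{k-1})^4$. Since $s_0=0$, we get $s_k\le1/2$ for all $k$, which proves (12).

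As $\Xi(\emptyset)=1$, it follows that $\mathbb Ee^{zF}\ne0$. Hence $\psi(z)=\log\mathbb Ee^{z(F-\mathbb EF)}$ is analytic on the disc, with $\psi(0)=0$. Part (i), applied to $\pm F$ with $N=1$, gives $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)\le C\operatorname{Var}F$. The Borel–Carathéodory bound on Taylor coefficients yields $|\kappa_r(F)|/r!\le2C\,324^r\operatorname{Var}F$. This implies (ii), since $r(r-1)\le6^{r-2}$. $\square$

**Lemma 3.** *(i) For $A\ne0$, the sum $F(A)/(24\|A\|_*)$ is admissible.*

*Under $(H_0)$, the following also hold, with an absolute constant $c_0>0$.*

*(ii) If $\|A\|_*\le c_0\sqrt n$, then*
$$
\log\mathbb Ee^{Z(A)}=\tfrac12\operatorname{Var}Z(A)\,\big(1+O(\|A\|_*/\sqrt n)\big)\le\|A\|^2.
$$

*(iii) If $\|A\|\le1$, $\|A\|_*\le2$ and $0\le x\le c_0\sqrt n/2$, then*
$$
\mathbb P(Z(A)\ge x)\le\exp\{-\tfrac12x^2(1-Cx/\sqrt n)\}.
$$

*(iv) Let $\mathcal A$ be a finite set of matrices with $\|A\|\le a$ and $\|A\|_*\le3$, and let $\log(2|\mathcal A|)\le h\le c_0^2a^2n/9$. Then $G=\max_{A\in\mathcal A}|Z(A)|$ satisfies*
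$$
\mathbb EG\le2a\sqrt h,\qquad\mathbb P\big(G>(2+t)a\sqrt h\big)\le e^{-th}\quad(t>0).
$$

*Proof.* With $s_{ijk}=2\cdot\mathbf 1_{\{X_{i,k}\le X_{i,j}\}}-1$, we have, even in the presence of ties,
$$
F(A)=\frac3{n(n+1)}\sum_{i,j,j'}\ \sum_{k\ne j,\ k'\ne j'}A_{jj'}s_{ijk}s_{ij'k'}.
$$
Each term depends on at most four entries. A given entry occurs in at most two rows, and in one of the four positions $j,j',k,k'$. Each choice of row and position carries total weight at most $3\|A\|_*$. This proves (i).

For (ii), sum the cumulant series using Lemma 2(ii), and note that $\operatorname{Var}Z(A)\le\|A\|^2$ by Lemma 1. Assertion (iii) is Markov's inequality for $e^{Z(xA)}$. For (iv), take $\lambda=\sqrt h/a$. Then (ii) gives $\mathbb Ee^{\lambda G}\le e^{2h}$, and we apply Jensen's and Markov's inequalities. $\square$

**Lemma 4.** *(i) The sequence $(\gamma_L)$ is nondecreasing and satisfies $\lfloor L/2\rfloor\le\gamma_L\le\sqrt{(L^2-1)/3}$. The upper bound is attained at powers of two, and $\gamma_L/L\to1/\sqrt3$.*

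*(ii) Let $t_1<\dots<t_k$, and attach a real number $y_I$ to each of the $k-1$ intervals $I=(t_j,t_{j+1}]$. There exist $t\in\{t_1,\dots,t_k\}$ and a subfamily $\mathcal C$ such that the endpoints of each $I\in\mathcal C$ are within $k|I|$ of $t$, and*
$$
\sum_Iy_I\le\gamma_k\Big(\sum_{I\in\mathcal C}y_I^2\Big)^{1/2}.
$$

*Proof.* (i) By (2), $\gamma_{a+b}\ge\gamma_a+\gamma_b$ and $\gamma_2=1$. This gives monotonicity and the lower bound. Since $\sqrt{(a^2-1)(b^2-1)}\le ab-1$, induction gives $3(\gamma_a+\gamma_b)^2\le(a+b)^2-4$, with equality when $a=b$ is a power of two. This proves the upper bound and the equality case. The limit exists by superadditivity, and it is identified along the powers of two.

(ii) We use induction on $k$, the case $k=1$ being trivial. Let $I^*$ be a longest interval. It separates the points into groups of sizes $a$ and $b$, with $a+b=k$. Apply the induction hypothesis to both groups, and keep the pair $(t,\mathcal C')$ for which $r^2=\sum_{I\in\mathcal C'}y_I^2$ is larger. By the Cauchy–Schwarz inequality and (2),
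$$
\sum_Iy_I\le y_{I^*}+(\gamma_a+\gamma_b)r\le\gamma_k(y_{I^*}^2+r^2)^{1/2}.
$$
Since $t_k-t_1\le k|I^*|$, the family $\mathcal C=\mathcal C'\cup\{I^*\}$ has the required properties. $\square$

The last lemma strengthens a rough second moment bound by concentration, a device used by Frieze (1990).

**Lemma 5.** *Assume $(H_0)$. Fix a finite rooted tree with weights $z_v>0$. Let $N\to\infty$ with $N\le n$, and put $b_v=\lfloor N^{z_v^2}\rfloor$ and $\Omega=\prod_v\{1,\dots,b_v\}$. Let $J_v(\omega)$, $\omega\in\Omega$, be intervals such that:*

- *$J_v(\omega)$ depends only on the coordinates of $\omega$ at $v$ and its ancestors;*
- *two of these intervals are disjoint unless they have the same node and the same such coordinates;*
- *their lengths tend to infinity and are $o(n)$, uniformly.*

*Then $M=\max_\omega\sum_vZ(J_v(\omega))$ satisfies $\mathbb EM\ge\big(\sum_vz_v-o(1)\big)\sqrt{2\log N}$.*

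*Proof.* Take a fixed number of distinct intervals $J_1,\dots,J_r$ from the family, a fixed $w\in\mathbb R^r$, and $A=\sum_jw_jP_{J_j}$. Then $\|A\|=|w|$, and the squared diagonal entries of $A$ sum to $\sum_jw_j^2/|J_j|\to0$. Moreover $\|A-B\|\to0$, because $\|P_JP_{(0,n]}\|^2=|J|/n$ and $\operatorname{tr}(\Pi A)$ is bounded. Lemma 1 gives $\operatorname{Var}Z(A)\to|w|^2$, and Lemma 3(ii) then gives
$$
\frac1{2\log N}\log\mathbb E\exp\Big(\sqrt{2\log N}\sum_jw_jZ(J_j)\Big)\longrightarrow\frac{|w|^2}2 .
$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the vector $(Z(J_j))_j/\sqrt{2\log N}$ satisfies a large deviation principle with speed $2\log N$ and rate $|y|^2/2$. In particular, for fixed $y_j>0$,
$$
\mathbb P\big(Z(J_j)>y_j\sqrt{2\log N}\text{ for all }j\big)=N^{-\sum_jy_j^2+o(1)}. \tag{13}
$$
This holds along every sequence of choices of the intervals, hence uniformly.

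Let $H$ count the $\omega$ for which $Z(J_v(\omega))>z_v\sqrt{2\log N}$ for all $v$. By (13), $\mathbb EH=N^{o(1)}$.

For a pair $(\omega,\omega')$, let $U=\{v:J_v(\omega)=J_v(\omega')\}$. At most $\prod_{v\in U}b_v\prod_{v\notin U}b_v^2$ pairs have a given $U$. By (13), both members of such a pair are counted with probability
$$
N^{o(1)}\prod_{v\in U}b_v^{-1}\prod_{v\notin U}b_v^{-2}.
$$
Thus $\mathbb EH^2\le N^{o(1)}$. With $x=\sqrt{2\log N}\sum_vz_v$, we obtain
$$
\mathbb P(M\ge x)\ge(\mathbb EH)^2/\mathbb EH^2\ge N^{-o(1)}.
$$

Since $\log|\Omega|=O(n)$, Lemmas 1, 2(i) and 3(i) give $\log\mathbb Ee^{\lambda(M-\mathbb EM)}\le C'\lambda^2$ for $0\le\lambda\le c\sqrt n$, where $C'$ depends only on the weighted tree. Markov's inequality therefore gives
$$
\lambda(x-\mathbb EM)\le C'\lambda^2+o(\log N).
$$
We take $\lambda=\eta\sqrt{\log N}$, let $N\to\infty$, and then let $\eta\to0$. $\square$
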